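# HIGH-ACCURACY ERROR VARIANCES REQUIRE NEARLY QUADRATIC TIME UNDER THE STRONG EXPONENTIAL TIME HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a well-conditioned estimation problem of size $n$ with a stationary or sparse prior model, an iterative method finds the linear least-squares estimate to high accuracy in nearly linear time. Finding all of the error variances in the same way takes $n$ times as long. This paper shows that, in the worst case, the gap cannot be narrowed by any power of $n$ unless the strong exponential time hypothesis (SETH) is false. We construct a single stationary process, with spectral density between $1/2$ and $3/2$, that is measured in unit white noise on a subset of $n$ consecutive sites. Under SETH, for every $\delta>0$ there is a $\rho$ such that no algorithm computes its error variances, for all subsets, to accuracy $n^{-\rho}$ in time $O(n^{2-\delta})$. The same conditional bound holds for the trace of the inverse, the log-determinant, and the eigenvalues of the identity plus the Laplacian of a graph of maximum degree three. The proofs rest on a new reduction from satisfiability to cycle detection, which also shows that SETH implies the $k$-cycle hypothesis.

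**Key words.** error variances, linear least-squares estimation, diagonal of the inverse, log-determinant, fine-grained complexity, cycle detection

**AMS subject classifications.** 65Y20, 65F10, 68Q17, 93E10

## 1. Introduction.

Linear least-squares estimation recovers a zero-mean random vector $x$ of dimension $n$ from data $y=Cx+\xi$, where the noise $\xi$ is uncorrelated with $x$. Let $\Lambda_x$ be the covariance of $x$, and let the noise be white with unit variance, so that the data have covariance $\Lambda_y=C\Lambda_xC^T+I$. The estimate and the covariance of its error are

$$\hat x=\Lambda_xC^T\Lambda_y^{-1}y,\qquad \Lambda_e=\Lambda_x-\Lambda_xC^T\Lambda_y^{-1}C\Lambda_x. \tag{1.1}$$

The diagonal entries of $\Lambda_e$ are the error variances.

In remote sensing, $x$ is often a stationary field on a grid, and $C$ selects an irregular set of sites. A product with $\Lambda_y$ then costs a few fast Fourier transforms. If $\Lambda_y$ is well conditioned, the conjugate gradient (CG) method finds $\hat x$ in nearly linear time. It finds any one error variance equally fast, but there are $n$ of them.

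Schneider and Willsky [23] asked whether the iteration that produces the estimate could also produce the variances. Their Krylov subspace algorithm does so by accumulating one rank-one correction per search direction. Related methods are now used in Gaussian process regression [20, 26]. They are efficient when the signal is nearly of low rank. However, as observed in [23], the number of iterations grows with the size of the region. When the growth is proportional, the total work is at least quadratic.

The other available methods also have limits. Monte Carlo estimators [6, 24] need about $\varepsilon^{-2}$ linear solves to reach accuracy $\varepsilon$. Sparse elimination [10, 17] needs small separators. The guarantees for sparse approximate factorizations [22] need a special covariance, such as an elliptic Green's function. One would like a method that uses only stationarity or sparsity, as CG does, and that delivers accurate variances at a cost close to that of the estimate.

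This paper shows that such a method would refute the strong exponential time hypothesis (SETH) [11, 12], a standard conjecture about Boolean satisfiability. Under SETH, the worst-case exponent for computing error variances to arbitrary inverse-polynomial accuracy is exactly two. Thus, solving one linear system per site is essentially optimal. This is so even when the prior and the noise level are fixed and only the sampling pattern varies.

Unconditional lower bounds are known for algorithms that see a matrix only through matrix-vector products; see [8] and the references there. They do not restrict an algorithm that can read the covariance function and the sampling pattern. For such algorithms, the closest work is that of Musco et al. [19], who reduced triangle detection to the accurate computation of the trace of the inverse, the determinant, and effective resistances; see also [9]. We use their idea of reading a cycle count from a power series. Triangles in a graph with $m$ edges, however, can be found in time $m^{2\omega/(\omega+1)+o(1)}$, where $\omega$ is the exponent of matrix multiplication [3]. For sparse problems, that route therefore stops below the exponent $3/2$.

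Longer cycles are believed to be harder. The *$k$-cycle hypothesis* [4] asserts that for every $\delta>0$ there is a $k$ for which directed cycles of length $k$ cannot be detected in time $O(m^{2-\delta})$. Lincoln, Vassilevska Williams, and Williams [15] obtained nearly quadratic bounds from clique hypotheses for weighted cycles and for "combinatorial" algorithms. For unrestricted algorithms on unweighted graphs, the known reductions give exponents approaching $2\omega/3$ from clique detection and $3/2$ from Max-3-SAT [15, 16]. To our knowledge, the $k$-cycle hypothesis has so far been a separate assumption. The main step of this paper is to derive it from SETH.

Section 2 presents the reduction to cycle detection. The main results are stated in section 3, and two extensions are stated in section 4. All of these theorems are proved in section 5.

## 2. The reduction to cycle detection.

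Write $[q]=\{0,\dots,q-1\}$. A directed graph is *$k$-layered* if its vertices are divided into layers indexed by the integers modulo $k$, and every arc leads from one layer to the next. A *lap* is a directed cycle of length $k$ in such a graph.

A vertex of a graph of size $n$ can record about $\log_2n$ bits. To obtain a quadratic lower bound, a lap must test a truth assignment having about twice that many bits. No vertex can hold the assignment, yet the test has to read it many times. We resolve this difficulty by storing half of the assignment as a position and the other half as a velocity. The velocity is guessed anew, one coordinate at a time, whenever it is needed. A running sum of squares ensures that a path can close only if all of the guesses agree.

This use of convexity is due to Behrend [5]. It underlies the graphs of Ruzsa and Szemerédi [21], and it has been used to enforce consistency in reductions to subset sum [1]. The closest form that we know is a theorem of Vrana and Christandl [27], by which a ring of parties, with neighbors sharing indices of range $n$, can isolate $n^{2-o(1)}$ globally consistent states. The additional point here is that the construction can be carried out one coordinate at a time. This makes the graph sparse, and it lets a computation run along each path.

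The computations have the following form. The input is a pair $(a,b)\in[q]^D\times[q]^D$, regarded as $D$ symbols $(a_i,b_i)$, where $q,D\ge2$. A *scanning program* with $L\ge1$ passes and $w$ states is a family of maps

$$\phi_{\ell,i}:[w]\times[q]\times[q]\to[w]\cup\{\text{reject}\},\qquad \ell\in[L],\ i\in[D].$$

The program starts in state $s=0$. It takes the pairs $(\ell,i)$ in lexicographic order and replaces $s$ by $\phi_{\ell,i}(s,a_i,b_i)$. It accepts if it never rejects.

**Construction 2.1.** Given a scanning program, let $k=(L+1)D$, and let $\mathbf 1_i$ denote the $i$th coordinate vector.

1. The vertices are the points
$$(t,u,e,s)\in[k]\times[(L+1)q]^D\times[LDq^2]\times[w], \tag{2.1}$$
except that for $t=0$ only the points with $e=s=0$ are kept. The layer of a vertex is $t$.
2. Suppose $t=\ell D+i$ with $\ell<L$ and $i\in[D]$. For every $\beta\in[q]$ such that $\alpha=u_i-\ell\beta$ lies in $[q]$ and $s'=\phi_{\ell,i}(s,\alpha,\beta)$ is not a rejection, include the arc
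$$(t,u,e,s)\to(t+1,\ u+\beta\mathbf 1_i,\ e+\beta^2,\ s'). \tag{2.2}$$
3. Suppose $t=LD+i$ with $i\in[D]$. For every $\beta\in[q]$, include the arc
$$(t,u,e,s)\to(t+1 \bmod k,\ u-L\beta\mathbf 1_i,\ e-L\beta^2,\ 0). \tag{2.3}$$
4. Omit any arc whose head is not a vertex.

Let $Z$ be the number of points in the box (2.1). The numbers of vertices and of arcs are each at most

$$M=qZ\le D^2(L+1)^{D+2}\,w\,q^{D+3}, \tag{2.4}$$

and the graph can be listed with at most $M$ evaluations of the maps $\phi_{\ell,i}$. By comparison, the program has $q^{2D}$ inputs.

**Proposition 2.2.** *The laps of the graph in Construction 2.1 are in one-to-one correspondence with the inputs that the program accepts.*

*Proof.* Consider a lap starting at $(0,a,0,0)$. Let $b^{(\ell)}_i$ be the value of $\beta$ on the arc that leaves layer $\ell D+i$. Since $u$ and $e$ return to their initial values,

$$\sum_{\ell<L}b^{(\ell)}=Lb^{(L)},\qquad \sum_{\ell<L}\|b^{(\ell)}\|^2=L\|b^{(L)}\|^2.$$

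It follows that

$$\sum_{\ell<L}\|b^{(\ell)}-b^{(L)}\|^2=L\|b^{(L)}\|^2-2L\|b^{(L)}\|^2+L\|b^{(L)}\|^2=0. \tag{2.5}$$

Thus, all of the $b^{(\ell)}$ equal one vector $b$. In layer $\ell D+i$ with $\ell<L$, one then has $u_i=a_i+\ell b_i$, so that $(\alpha,\beta)=(a_i,b_i)$. In particular, $a\in[q]^D$. The coordinate $s$ follows the run of the program on $(a,b)$, and this run never rejects. The pair $(a,b)$ determines the lap.

Conversely, let $(a,b)$ be accepted. Start at $(0,a,0,0)$, and choose $\beta=b_i$ in every layer $\ell D+i$. The coordinates of $u$ stay between $0$ and $(L+1)(q-1)$, and $e$ stays between $0$ and $LD(q-1)^2$. Hence, all of the required arcs are present, and the path closes after $k$ steps. □

As an illustration, take $L=2$ and follow one coordinate. The moves $+2,+2,-4$ restore $u$, and they change $e$ by $4+4-8=0$. The inconsistent moves $+1,+3,-4$ also restore $u$, but they change $e$ by $1+9-8=2$. No coordinate whose position is restored can contribute a negative amount to cancel this excess.

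A formula in conjunctive normal form (CNF) is easily tested by a scanning program.

**Proposition 2.3.** *Consider a CNF formula with $v$ variables and at most $cv$ clauses. Suppose that $D^2\ge2c$ and that $q$ is a power of two with $2D\log_2q\ge v$. Then, there is a scanning program with $L=D^3$ and $w=q$ that accepts some input if and only if the formula is satisfiable. Its maps can be evaluated in time polynomial in $\log q$ and the length of the formula.*

*Proof.* Each symbol supplies the values of up to $2\log_2q$ variables. Since $L\log_2q\ge D^2v/2\ge cv$, the clauses can be divided into $L$ groups of at most $\log_2q$ clauses each. During pass $\ell$, the state records which clauses of group $\ell$ have been satisfied so far. At the end of the pass, the program rejects if one of them is unsatisfied, and otherwise returns to state $0$. □

## 3. The main complexity results.

This section states the lower bounds and discusses their scope. Their proofs are deferred to section 5.

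Running times refer to a random access machine with words of logarithmic length. Algorithms may be randomized, and they must succeed with probability at least $2/3$ on every input. No restriction is placed on how they use the input. Accuracy means absolute error in each number returned. The one unproved assumption is the following.

**Assumption (SETH).** For every $\gamma>0$ there is a clause width for which satisfiability of CNF formulas of that width in $v$ variables cannot be decided in time $O(2^{(1-\gamma)v})$.

The first result concerns stationary priors and point measurements, as in [23]. Let $r$ be a covariance function on the integers, and let $\Lambda_x=(r(i-j))_{i,j\in[n]}$. A sampling pattern is a set $T\subseteq[n]$, and $C$ selects the sites in $T$. Denote the total error variance at the measured sites by

$$V(T)=\sum_{i\in T}(\Lambda_e)_{ii}=|T|-\operatorname{tr}\Lambda_y^{-1}. \tag{3.1}$$

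The second equality follows from (1.1) and $C\Lambda_xC^T=\Lambda_y-I$.

**Theorem 3.1.** *For every integer $p\ge0$, there is a covariance function $r$ with the following properties.*

1. *The value $r(h)$ is rational and computable in time polynomial in $\log(2+|h|)$. The spectral density $\sum_hr(h)e^{-\mathrm ih\vartheta}$ is $p$ times continuously differentiable and lies between $1/2$ and $3/2$.*
2. *If SETH holds, then for every $\delta>0$ there is a $\rho$ such that no algorithm, given $n$ and $T\subseteq[n]$, computes $V(T)$ to accuracy $n^{-\rho}$ in time $O(n^{2-\delta})$. The same is true of the list of error variances and of $\log\det\Lambda_y$.*

The second result concerns sparse models. Let $G$ be an unweighted graph on $n$ vertices with Laplacian $\mathcal L_G$. The thin-membrane prior on $G$ penalizes the sum of $(x_i-x_j)^2$ over the edges. If every site is measured in unit white noise, then

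$$\hat x=J^{-1}y,\qquad \Lambda_e=J^{-1},\qquad J=I+\mathcal L_G. \tag{3.2}$$

When $G$ has maximum degree three, $J$ has at most four nonzero entries per row, and its eigenvalues lie in $[1,7]$.

**Theorem 3.2.** *If SETH holds, then for every $\delta>0$ there is a $\rho$ such that none of the following can be computed to accuracy $n^{-\rho}$ in time $O(n^{2-\delta})$ for all graphs $G$ of maximum degree three:*

1. *the total error variance $\operatorname{tr}J^{-1}$;*
2. *the log-determinant of $J$;*
3. *the list of eigenvalues of $J$, with multiplicities.*

Theorem 3.2 has a reading in graph theory. Join one new vertex to all vertices of $G$. Then, $\det J$ is the number of spanning trees of the enlarged graph, and $(J^{-1})_{ii}$ is the effective resistance across its $i$th new edge. So, the same conditional bound applies to counting the spanning trees of a sparse graph and to computing the effective resistances of its edges to high accuracy.

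The combinatorial result behind both theorems is as follows.

**Theorem 3.3.** *SETH implies the $k$-cycle hypothesis. That is, under SETH, for every $\delta>0$ there is a $k$ such that directed cycles of length $k$ in graphs with $m$ arcs cannot be detected in time $O(m^{2-\delta})$.*

The exponent two is sharp for the variances and the log-determinants. In Theorem 3.1, $\|I-\Lambda_y/2\|\le1/4$, and in Theorem 3.2, $\|I-J/4\|\le3/4$. The power series for the inverse and the logarithm therefore reach accuracy $\varepsilon$ after $O(\log(n/\varepsilon))$ terms. They can be applied to a vector with $O(\log(n/\varepsilon))$-bit arithmetic, using fast convolution in the stationary case. For bounded data, the estimate costs $n\operatorname{polylog}(n/\varepsilon)$, and so does any one variance. Treating all $n$ coordinate vectors gives every variance and the log-determinant in time $n^2\operatorname{polylog}(n/\varepsilon)$.

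Some requirement of high accuracy is unavoidable. In both models, Monte Carlo estimation gives all of the variances in time $n\varepsilon^{-2}\operatorname{polylog}(n/\varepsilon)$. The theorems show that, under SETH, the factor $\varepsilon^{-2}$ cannot be replaced by a power of $\log(1/\varepsilon)$, even at the price of an additional factor $n^{1-\delta}$. The exponents $\rho$ used in the proofs are large, and SETH does not provide an explicit one.

The smoothness in Theorem 3.1 cannot be raised to $p=\infty$. In that case, $r$ decays faster than every power. For any fixed $\rho$ and $\eta>0$, the lags beyond a constant multiple of $n^\eta$ can then be discarded. The truncated series are band matrices of bandwidth $O(n^\eta\log n)$, and they can be formed in time $n^{1+2\eta}\operatorname{polylog}n$.

## 4. Extensions.

This section presents two variants of Theorem 3.2. The first restricts the geometry of the model. The second replaces SETH by other assumptions.

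**4.1. Three-dimensional grids.** Consider a cubic grid with $n$ sites. Give each nearest-neighbor edge an integer weight between $0$ and $n$, and let $\mathcal L$ be the weighted Laplacian. If some of the sites are measured in unit white noise, the error covariance for the thin-membrane prior is $(C^TC+\mathcal L)^{-1}$. Only instances for which this inverse exists are considered. The matrix is diagonally dominant, so the estimate can be found with a nearly linear number of arithmetic operations [25].

**Theorem 4.1.** *If SETH holds, then for every $\delta>0$ there is a $\rho$ such that no algorithm computes all error variances of all such models to accuracy $n^{-\rho}$ in time $O(n^{4/3-\delta})$.*

Nested dissection [17], followed by the block form of the recursions in [10], computes these variances in $n^{2\omega/3+o(1)}$ arithmetic operations. The two exponents agree if $\omega=2$.

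**4.2. Other hypotheses.** The reduction is not limited to CNF formulas. Following [2], one can start from arbitrary Boolean formulas, whose hardness is a weaker assumption than SETH. Starting from Max-3-SAT instead makes the accuracy explicit. The next theorem is unconditional.

**Theorem 4.2.** *Fix $0<\delta\le1/2$ and one of the three problems in Theorem 3.2.*

1. *Suppose the problem can be solved to any accuracy $\varepsilon$ in time $n^{2-\delta}(\log(n/\varepsilon))^{O(1)}$. Then, satisfiability of Boolean formulas with $v$ variables, $s$ leaves, and arbitrary binary gates can be decided in time $2^{(1-\delta/4)v}(sv)^{O(1)}$.*
2. *Let $D=\lceil36/\delta\rceil$ and $\rho=70(D^4+D)^2$. If the problem can be solved to accuracy $n^{-\rho}$ in time $O(n^{2-\delta})$, then Max-3-SAT in $v$ variables can be solved in time $O(2^{(1-\delta/4)v})$.*

## 5. Complexity analysis.

The proofs proceed in three steps. First, the graph of Construction 2.1 is realized by a sampling pattern for a fixed stationary process, and its laps are counted from the error variances. Second, laps are detected by means of thin-membrane models. Both steps express variances as sums over closed walks, in the manner of [18, 19]. The third step compares running times.

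**5.1. Sampling patterns for a fixed stationary process.** Take $L=D^3$ and $w=q$ in Construction 2.1. Number the points of the box (2.1) by $z\in[Z]$ in mixed radix, so that $z$ is a linear function of the coordinates.

Give each arc the label $(t,\beta,s,s')$, where $s'$ is the state at its head. There are $R=kq^3$ possible labels, and we number them by $\lambda\in[R]$, again in mixed radix. By (2.2) and (2.3), a label determines the change in every coordinate. Hence, there are integers $d_\lambda$, *independent of the program*, such that an arc with tail $z$ and label $\lambda$ has head $z+d_\lambda$. Each coordinate changes by less than the corresponding side of the box, so $|d_\lambda|<Z$. Note also that

$$RZ=c_Dq^{D+6},\qquad c_D=k^2(L+1)^DLD. \tag{5.1}$$

The covariance function is assembled from levels $j=1,2,\dots$, each of which serves one pair $(D,q)$. Let $D_j$ be two plus the exponent of the largest power of two that divides $j$. Let $k_j=(D_j^3+1)D_j$, and set

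$$H_j=2^{j^2},\qquad n_j=3\cdot2^jH_j,\qquad \theta_j=n_j^{-(2k_j+p+3)}. \tag{5.2}$$

Let $q_j$ be the largest power of two for which $RZ\le H_j/4$ when $D=D_j$. If there is no such $q_j\ge2$, level $j$ is unused. For a level that is used, define the set of lags

$$S_j=\bigl\{\,2^j\bigl(2(H_j+\lambda-Rd)+1\bigr):\ \lambda\in[R],\ d\in\{0,d_\lambda\}\,\bigr\}. \tag{5.3}$$

Since $|\lambda-Rd|<RZ\le H_j/4$, every element of $S_j$ lies strictly between $n_j/2$ and $n_j$. Every element is also an odd multiple of $2^j$. Finally, define

$$r(h)=\begin{cases}1,&h=0,\\ \theta_j,&|h|\in S_j,\\ 0,&\text{otherwise.}\end{cases} \tag{5.4}$$

**Proposition 5.1.** *The function $r$ has property 1 of Theorem 3.1. Moreover, let $\Gamma$ be the graph of any scanning program with the parameters of a used level $j$. Let $B$ be the adjacency matrix of the undirected graph obtained by placing a new vertex in the middle of each arc of $\Gamma$. Then, there is a pattern $T\subseteq[n_j]$ for which*

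$$\Lambda_y=2I+\theta_jB. \tag{5.5}$$

*The pattern can be found from $\Gamma$ in time $n_j\operatorname{polylog}n_j$.*

*Proof.* One has $n_1=12$, $n_{j+1}\ge16n_j$, and $|S_j|\le n_j/2$. Therefore,

$$\sum_{h\ne0}|h|^p\,|r(h)|\le\sum_jn_j^{p+1}\theta_j\le\sum_jn_j^{-2}<\frac12.$$

This gives the smoothness and the bounds on the spectral density. In particular, $r$ is a covariance function. To evaluate $r(h)$, find the only possible level from the size of $h$, recover $\lambda$ in (5.3) as a residue modulo $R$, and check the two values of $d$. Since $D_j\le2+\log_2j$, this takes time polynomial in $\log(2+|h|)$.

Now, place the vertex $z$ of $\Gamma$ at the site $2^{j+1}Rz$. Place the midpoint of the arc with tail $z$ and label $\lambda$ at the site

$$2^j\bigl(2(H_j+Rz+\lambda)+1\bigr).$$

These sites are distinct and lie in $[n_j]$. Let $T$ consist of them.

Every difference of two sites in $T$ is divisible by $2^j$, so it is not a lag of a lower level. It is smaller than $n_j$, so it is not a lag of a higher level. Two vertex sites, or two midpoint sites, differ by less than $2^{j+1}RZ<n_j/2$, and are therefore uncorrelated.

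The site of the midpoint $(z,\lambda)$ exceeds that of the vertex $z'$ by

$$2^j\bigl(2(H_j+\lambda-R(z'-z))+1\bigr).$$

Comparing residues modulo $R$ shows that this number belongs to $S_j$ if and only if $z'-z\in\{0,d_\lambda\}$. Equivalently, $z'$ is an endpoint of the arc. This proves (5.5). □

The matrix $B$ is symmetric, so its powers count many closed walks that are not laps. These can be cancelled by deleting measurements.

**Proposition 5.2.** *In the setting of Proposition 5.1, put $n=n_j$, $K=2k_j$, and $\rho=K(K+p+4)+2$. The number $\mathcal N$ of laps of $\Gamma$ can be recovered from the values of $V$, to accuracy $n^{-\rho}$, on eight subsets of $T$. The same holds with $\log\det\Lambda_y$ in place of $V$.*

*Proof.* Write $k=k_j$. The subdivided graph has $K$ layers arranged in a ring, and every edge joins consecutive layers. Mark the layers $0$, $k-1$, and $k+1$. For each set $A$ of marked layers, let $T_A$ be the pattern with those layers deleted, and let $B_A$ be the corresponding submatrix of $B$. By inclusion and exclusion,

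$$W_\ell=\sum_A(-1)^{|A|}\operatorname{tr}B_A^\ell$$

is the number of closed walks of length $\ell$, with a distinguished starting point, that meet all three marked layers.

Lift the layer index along such a walk to the integers. Suppose first that the lifted index returns to its initial value. Its range contains representatives of all three marked layers, whose successive gaps are $k-1$, $2$, and $k-1$. The range therefore has length at least $k+1$, and $\ell\ge2k+2$. Otherwise, the lifted index changes by a nonzero multiple of $K$. Then $\ell\ge K$, with equality exactly when the walk traverses a lap in one of its two directions. Consequently,

$$W_\ell=0\ \ (\ell<K),\qquad W_K=2K\mathcal N,\qquad 0\le W_\ell\le n^\ell\ \ (\ell>K). \tag{5.6}$$

Let $\tau=\theta_j/2$. Expanding the inverse and the logarithm of $2(I+\tau B_A)$ gives

$$\sum_A(-1)^{|A|}V(T_A)=-\frac12\sum_{\ell\ge K}(-\tau)^\ell W_\ell=-K\mathcal N\tau^K+\zeta_1, \tag{5.7}$$

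$$\sum_A(-1)^{|A|}\log\det(2I+\theta_jB_A)=-\sum_{\ell\ge K}\frac{(-\tau)^\ell}{\ell}W_\ell=-2\mathcal N\tau^K+\zeta_2. \tag{5.8}$$

By (5.2) and (5.6), both remainders satisfy

$$|\zeta_i|\le\frac12\sum_{\ell>K}(n\tau)^\ell\le(n\tau)^{K+1}\le n^{-2}\tau^K.$$

Since $\tau\ge n^{-(K+p+4)}$, the eight computed values contribute a further error of at most $8n^{-\rho}\le8n^{-2}\tau^K$. The total error is less than $\tau^K/2$. The possible values of the leading terms are at least $2\tau^K$ apart, so rounding recovers $\mathcal N$. □

**5.2. Thin-membrane models of degree three.** Deleting vertices changes the diagonal of a Laplacian, so a different cancellation is needed for (3.2). We compare two double covers of one graph. As in [7], taking sums and differences over the two copies splits a double cover into an unsigned and a signed matrix.

**Proposition 5.3.** *Let $\Gamma$ be a $k$-layered graph with at most $M$ vertices and at most $M$ arcs, where $k\ge3$ and $M\ge2$. One can construct two graphs of maximum degree three, on $n=200kM\lceil\log_2M\rceil$ vertices each, in time $n\operatorname{polylog}n$, with the following property. Any one of the three quantities in Theorem 3.2, computed for both graphs to accuracy $n^{-70k^2}$, determines whether $\Gamma$ has a lap.*

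*Proof.* Put $g=k\lceil\log_2M\rceil$ and $h=20g$, so that $n=10hM$. Discard the isolated vertices of $\Gamma$. Replace each remaining vertex by a balanced binary tree that has one leaf for each incident arc. The trees have depth at most $\lceil\log_2M\rceil$, and they have at most $4M$ nodes in all. For each arc, join its two leaves by a path with $h$ interior vertices. Add isolated vertices to bring the total to $5hM$.

Let $G_0$ consist of two copies of this graph. Call an arc from layer $k-1$ to layer $0$ a *closing arc*. Obtain $G_1$ from $G_0$ by making the last edge of the path of each closing arc cross to the other copy. Let $J_0$ and $J_1$ be the matrices (3.2) of these graphs, and define

$$\Delta=\log\det J_1-\log\det J_0,\qquad \Delta'=4\bigl(\operatorname{tr}J_0^{-1}-\operatorname{tr}J_1^{-1}\bigr).$$

The isolated vertices contribute to neither difference.

We first estimate $\Delta$ by eliminating the interiors of the paths. Each interior contributes the $h\times h$ tridiagonal block $Y$ with diagonal entries $3$ and off-diagonal entries $-1$. Since $Y\succeq I$, one has $0<(Y^{-1})_{11}=(Y^{-1})_{hh}\le1$. The three-term recursion for tridiagonal determinants gives

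$$3^{-h}\le\theta\le2^{-h},\qquad\text{where }\theta=(Y^{-1})_{1h}=1/\det Y. \tag{5.9}$$

For one copy of the graph, the Schur complement on the tree nodes is $J_*-\theta F$. Here, $F$ is the adjacency matrix of the matching that pairs the two leaves of each arc. The matrix $J_*$ is the identity plus the Laplacian of the trees, with $1-(Y^{-1})_{11}$ added to the diagonal at each leaf.

Let $Q=J_*^{-1}$. It is block diagonal with one block per tree, and $\|Q\|\le1$. The matrix $4I-J_*$ is entrywise nonnegative, has row sums at most three, and has unit entries on the tree edges. The Neumann series therefore shows that every entry within a block of $Q$ is at least

$$4^{-1-2\lceil\log_2M\rceil}\ge M^{-10}. \tag{5.10}$$

Let $F'$ be $F$ with the signs reversed on the closing arcs. The Schur complement for $G_0$ consists of two copies of $J_*-\theta F$. That for $G_1$ is orthogonally similar to $(J_*-\theta F)\oplus(J_*-\theta F')$. Hence,

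$$\Delta=\sum_{i\ge1}\frac{\theta^i}{i}\Bigl[\operatorname{tr}(QF)^i-\operatorname{tr}(QF')^i\Bigr]. \tag{5.11}$$

Expand the traces as sums over closed walks of length $i$ in $\Gamma$, with arcs traversed in either direction. The weight of a walk is a product of $i$ entries from within the blocks of $Q$. The bracket in (5.11) is twice the total weight of the walks that use closing arcs an odd number of times. Thus, every bracket is nonnegative. Every bracket is also at most $8M$, because $\|QF\|$ and $\|QF'\|$ are at most one.

A walk that uses closing arcs an odd number of times winds around the ring of layers. Its length is at least $k$, with equality exactly when it traverses a lap. Each lap yields $2k$ such walks. With $\mu=\theta^kM^{-10k}$, it follows from (5.10) and (5.11) that

$$\Delta\ge4\mu\ \text{ if there is a lap},\qquad 0\le\Delta\le4M\theta^{k+1}\ \text{ if there is none}. \tag{5.12}$$

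Next, we compare $\Delta'$ with $\Delta$. The matrices $P_0=4I-J_0$ and $P_1=4I-J_1$ are symmetric and entrywise nonnegative, with row sums three. One has $P_0=P\oplus P$, while $P_1$ is similar to $P\oplus P'$, where $P'$ differs from $P$ only in signs. Therefore, the numbers $\nu_\ell=4^{-\ell}(\operatorname{tr}P_0^\ell-\operatorname{tr}P_1^\ell)$ satisfy $0\le\nu_\ell\le n(3/4)^\ell$. Moreover,

$$\Delta=\sum_{\ell\ge1}\frac{\nu_\ell}{\ell},\qquad \Delta'=\sum_{\ell\ge1}\nu_\ell.$$

Split the second sum at $\ell=4h(k+1)$. Since $(3/4)^4<1/3$, (5.9) gives

$$\Delta\le\Delta'\le4h(k+1)\Delta+3n\theta^{k+1}. \tag{5.13}$$

If there is no lap, then (5.12) and (5.13) yield

$$\Delta\le\Delta'\le(16k+46)hM\theta^{k+1}\le32khM\theta^{k+1}\le\mu.$$

The last step uses $32khM\le640g^22^g\le2^{10g}$, together with $M^{10k}\le2^{10g}$ and $\theta\le2^{-20g}$. If there is a lap, then $\Delta'\ge\Delta\ge4\mu$. So, the two cases can be distinguished from the traces, or from the log-determinants, given to accuracy $\mu/8$.

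Eigenvalues given to accuracy $\mu/(16n)$ also suffice. One may raise any approximation below $1$ to $1$, and the reciprocal is 1-Lipschitz on $[1,\infty)$. Finally,

$$\log_2(1/\mu)\le kh\log_23+10k\log_2M\le68k^2\log_2M,$$

so that $n^{-70k^2}\le\mu/(16n)$. □

**5.3. Proofs of Theorems 3.1–3.3.** We use the sparsification lemma of [12]. For every clause width and every $\eta>0$, it provides a constant $c$ with the following property. A CNF formula of that width in $v$ variables can be rewritten, in time $2^{\eta v}v^{O(1)}$, as a disjunction of at most $2^{\eta v}$ CNF formulas in the same variables, each with at most $cv$ clauses.

Thus, SETH is false if there is one $\gamma>0$ such that, for every $c$, formulas with at most $cv$ clauses can be decided in time $O(2^{(1-\gamma)v})$. To see this, take $\eta=\gamma/2$. Here and below, failure probabilities are reduced by repetition.

It suffices to treat $0<\delta\le1/2$. Since $(1-\delta/2)(1+\delta/4)<1-\delta/4$,

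$$D\ge36/\delta\ \text{ and }\ n\le2^{(1+9/D)v/2+o(v)}\quad\text{imply}\quad n^{2-\delta}=O\bigl(2^{(1-\delta/4)v}\bigr). \tag{5.14}$$

Given $c$, fix an integer $D\ge36/\delta$ with $D^2\ge2c$. Then, $L=D^3$ and $k=(L+1)D$ do not depend on $v$. In each of the following proofs, the time for building the instances and combining the results is nearly linear in their size. The conclusion in each case is the preceding condition with $\gamma=\delta/4$, which does not depend on $c$.

*Proof of Theorem* 3.3. Suppose that, for some $\delta$, cycles of every fixed length can be detected in time $O(m^{2-\delta})$. Given a formula with at most $cv$ clauses, take $q=2^{\lceil v/(2D)\rceil}$. By Propositions 2.2 and 2.3, the formula is satisfiable if and only if the resulting graph $\Gamma$ has a directed cycle of length $k$. By (2.4),

$$M=O(q^{D+4})=O\bigl(2^{(1+4/D)v/2}\bigr).$$

By (5.14), the formula is decided in time $O(2^{(1-\delta/4)v})$. This contradicts SETH. □

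*Proof of Theorem* 3.2. Suppose that, for some $\delta$, one of the three problems can be solved in time $O(n^{2-\delta})$ for every fixed $\rho$. Apply Proposition 5.3 to the graph $\Gamma$ of the preceding proof, and use the algorithm for $\rho=70k^2$. The two instances have size $O(M\log M)$, so (5.14) again contradicts SETH. □

*Proof of Theorem* 3.1. Take $r$ from (5.4). Property 1 is part of Proposition 5.1. Suppose that, for some $\delta$, either $V(T)$ or $\log\det\Lambda_y$ can be computed in time $O(n^{2-\delta})$ for every fixed $\rho$.

The levels with $D_j=D$ form an arithmetic progression with difference $2^{D-1}$. All but finitely many of them are used. Along the progression, (5.1) and (5.2) give

$$\log_2q_j=\frac{j^2}{D+6}+O(1).$$

Given a formula with $v$ variables and at most $cv$ clauses, choose the first used level in the progression for which $2D\log_2q_j\ge v$. Then, $j^2=(1+6/D)v/2+O(\sqrt v)$, and

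$$n_j=2^{(1+6/D)v/2+O(\sqrt v)}.$$

Propositions 2.2, 2.3, 5.1, and 5.2 decide the formula with eight instances of this size. The exponent $\rho$ in Proposition 5.2 depends only on $D$ and $p$. Hence, (5.14) contradicts SETH.

The claim for the list of variances follows because variances of accuracy $n^{-\rho-1}$ give $V(T)$ to accuracy $n^{-\rho}$. □

**5.4. Proofs of Theorems 4.1 and 4.2.** The first extension uses a layout of the kind introduced by Kolmogorov and Barzdin [13]. We include a construction because its running time matters.

**Proposition 5.4.** *Every graph with $N\ge2$ vertices and maximum degree three has a subdivision that is a subgraph of a cubic grid with $O(N^{3/2}\log^3N)$ sites. The subdivision can be found in time $N^{3/2}\operatorname{polylog}N$.*

*Proof.* Choose a multiple $\sigma$ of six with $\sigma^2\ge3N$ and $\sigma=O(\sqrt N)$. In each horizontal plane, call the sites $(2i,2j)$ with $i,j\in[\sigma]$ *ports*.

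In the bottom plane, give each vertex three consecutive ports of a row. Place the vertex at the middle one, and assign one of the ports to each incident edge. Connect the outer ports to the middle one as needed. In the top plane, give each edge two consecutive ports of a row, and connect them. It remains to join bottom ports to prescribed top ports by disjoint paths. Extend the prescription to a permutation of all ports.

Shearsort [14] realizes any permutation of a $\sigma\times\sigma$ array in $O(\sigma\log\sigma)$ rounds. Each round consists of disjoint exchanges of neighbors, either all within rows or all within columns. Allot three units of height to each round. After a translation, and possibly an interchange of the two horizontal axes, an exchange is carried out by the disjoint polygonal paths

$$(0,0,0),\ (0,0,1),\ (0,1,1),\ (2,1,1),\ (2,1,2),\ (2,0,2),\ (2,0,3)$$

and

$$(2,0,0),\ (2,0,1),\ (1,0,1),\ (1,0,2),\ (0,0,2),\ (0,0,3).$$

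Paths at ports that are not exchanged rise vertically. Different exchanges in a round occupy disjoint boxes, and these boxes avoid the vertical paths. Discard the paths that are not needed. The layout fits in a cube of side $O(\sigma\log\sigma)$. □

*Proof of Theorem* 4.1. Lay out a graph $G$ with $N$ vertices and maximum degree three by Proposition 5.4. If an edge of $G$ becomes a path of length $\ell$, give each grid edge on that path the weight $\ell$. Give all other grid edges the weight zero. Measure the sites that represent vertices of $G$ and the unused sites.

Eliminating the interior of a path leaves an edge of unit weight. So, the error covariance at the vertices of $G$ is exactly $(I+\mathcal L_G)^{-1}$. Variances of accuracy $n^{-\rho}$ therefore give its trace to accuracy $N^{1-\rho}$. One may assume that $\delta\le1/4$. An algorithm with running time $O(n^{4/3-\delta})$, together with the layout, then takes time

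$$N^{2-3\delta/2}\operatorname{polylog}N=O(N^{2-\delta}).$$

If this were possible for every $\rho$, it would contradict Theorem 3.2. □

*Proof of Theorem* 4.2. Let $D=\lceil36/\delta\rceil$ and $q=2^{\lceil v/(2D)\rceil}$.

For part 1, evaluate the formula depth first, always entering the subformula with more leaves first. At most $1+\log_2s$ bits are pending at any time, and the order of evaluation does not depend on the input. Using one pass for each leaf gives a scanning program with $L=s$ and $w\le2s$. Propositions 2.2 and 5.3 then yield instances with

$$n\le2^{(1+3/D)v/2}(sv)^{O(1)},\qquad \log(1/\varepsilon)=70k^2\log n=(sv)^{O(1)}.$$

The claimed running time follows as in (5.14).

For part 2, there are $O(v^3)$ distinct clauses. Assign each clause to one ordered triple of symbols that contains its variables. Use one pass for each triple, so that $L=D^3$. During a pass, the program stores the three symbols and then adds the number of satisfied clauses assigned to that triple to a counter. After the last pass, it rejects if the counter is below a given target.

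This program has $w=O(q^6v^3)$ states. Hence, $M=O(q^{D+9}v^3)$ and $k=D^4+D$. Apply Propositions 2.2 and 5.3 for each of the $O(v^3)$ targets. The strict inequality preceding (5.14) absorbs the polynomial factors. □

## 6. Conclusion.

This paper has shown that, under SETH, accurate error variances can cost nearly $n$ times as much as the estimate that they describe. The separation occurs for well-conditioned problems with a fixed stationary prior, and for unweighted sparse models. It applies to every algorithm, including the block and preconditioned Krylov subspace methods of [23]. If SETH holds, a method with a worst-case exponent below two must either accept limited accuracy or use further structure, such as low effective rank, small separators, or a more regular covariance.

Two questions remain. The proofs use very high inverse-polynomial accuracy, and they do not decide whether the Monte Carlo cost $n\varepsilon^{-2}$ is optimal for $\varepsilon\ge n^{-1/2}$. Also, the process in Theorem 3.1 was built for the purpose, and the theorem gives no lower bound for the parametric covariance families used in practice.
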